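# An all-or-nothing law for learning recurrent neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

The VC dimension of a sigmoidal recurrent architecture can grow with the length $k$ of its inputs. This worst-case fact does not say how many examples a given network requires. We determine that number, to first order as $k\to\infty$, for a fixed tanh network with $w$ parameters, independent Gaussian inputs and one binary label per sequence. The labels may be noisy, and one scalar input is enough. We assume an explicit regularity condition, which holds for almost all fully connected networks. Let $\lambda$ be the top Lyapunov exponent of the network, and let $I$ be the information that a label carries about the state, given the recent inputs. When $\lambda>0$, there is a sharp threshold at

$$m^*=\frac{wk\lambda}{I}$$

examples:

- With $(1+\varepsilon)m^*$ examples, a single learner attains the optimal risk in the limit, for every regular network.
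- With $(1-\varepsilon)m^*$ examples, any learner, on almost every such network, does no better in the limit than predictors which read only boundedly many of the last inputs.
- At the same point, the accuracy with which the parameters can be locally estimated jumps from $e^{-o(k)}$ to $e^{-(\lambda+o(1))k}$.

When $\lambda<0$, the number of examples needed for a given accuracy stays bounded in $k$. Both cases occur on open sets of single-input networks.

## 1. Introduction

A recurrent network with a fixed number of weights can process arbitrarily long sequences. This paper is about the price of that ability, measured in training examples.

Koiran and Sontag [14] showed that recurrent architectures with the standard sigmoid, $w$ weights and inputs of length $k$ can have VC dimension $\Omega(wk)$. From [12] they derived the upper bound $O(w^4k^2)$. Their lower bound uses a specially wired network and specially chosen inputs. In the other direction, the dependence on $k$ weakens under norm constraints [6], and it becomes logarithmic if noise is injected into the units [7]. We ask how many examples are needed for a typical network on random inputs, and what can be learned with fewer.

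Here is the picture behind our answer. In a chaotic network, a change in the parameters is amplified by about $e^{\lambda k}$ in $k$ steps. A small region of parameter space should therefore contain about $e^{wk\lambda}$ distinguishable networks. We prove that the output of each is a sum of two terms. The first has short memory and is common to all of them. The second terms of any two are nearly orthogonal. These networks thus behave like the words of a random code, although the family is deterministic and has fixed dimension. Each example transmits $I$ nats. Decoding becomes possible at $wk\lambda/I$ examples, and until then nothing of the second term can be predicted.

It is well known that long-term dependencies and chaos obstruct gradient training [4, 15], and that Lyapunov exponents limit forecasting horizons [5]. Our lower bounds apply to all learners and are matched by the upper bounds. Discontinuous learning curves go back to Györgyi's study of the binary perceptron [8]. All-or-nothing theorems have since been proved for several models whose dimension tends to infinity [16, 17]. A threshold effect in the estimation of chaotic signals is studied in [10]. We know of no earlier sharp threshold of this kind for a nonlinear recurrent network of fixed size.

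The proofs draw on three subjects.

- From control theory we take the Lie-algebraic approach to accessibility [11] and the use of linear independence of sigmoids [1]. We need accessibility of the state together with its derivative in an arbitrary parameter direction. This is what makes all $w$ parameters count, even with one input.
- From random dynamics we take the passage from a positive exponent to mixing of pairs of trajectories [2, 3]. We need it for two different networks, starting from the time at which they first separate.
- The statistical arguments follow Shannon's coding theorem [19], the truncated second moment method [16, 17], and Rissanen's way of proving lower bounds for almost every parameter [18].

## 2. Precise definitions

Let $\sigma=\tanh$, applied coordinatewise. A *net* with $n$ units and $p\ge1$ inputs is a pair $\theta=(W,x_0)$. Here $W=(A,B,d)$, with $A\in\mathbb R^{n\times n}$, $B\in\mathbb R^{n\times p}$ and $d,x_0\in\mathbb R^n$. On an input sequence $u=(u_1,\dots,u_k)$ it computes

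$$z_t=Ax_{t-1}+Bu_t+d,\qquad x_t=\sigma(z_t),\qquad f_\theta(u)=\psi(z_{k,1}).\tag{1}$$

The readout $\psi:\mathbb R\to[-1,1]$ is a fixed, known, nondecreasing and nonconstant function. The *label* is a random $y\in\{-1,1\}$ with mean $f_\theta(u)$. For instance, $\psi=\operatorname{sgn}$ (with $\operatorname{sgn}0=1$) gives noiseless labels, and $\psi=\tanh$ gives logistic ones. Nets with the standard sigmoid reduce to (1) by an affine change of states and parameters.

*Throughout the paper, the $u_t$ are independent standard Gaussian vectors.* Logarithms are natural.

### 2.1. Architectures

An *architecture with $w$ parameters* is an affine subspace $\Theta$ of dimension $w\ge1$ in the space of nets. This allows missing connections, frozen or shared weights, and fixed or free initial states.

A net is *regular* if:

1. $A$ is invertible, and some power of the matrix $(|A_{ij}|)$ has only positive entries.
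2. For some $\bar u\in\mathbb R^p$, the entries of $b=B\bar u$ are nonzero and have distinct absolute values, and $A^{-1}b$ has no zero entry.

For example, the single-input system $x_1^+=\sigma(2x_1-3x_2+u)$, $x_2^+=\sigma(x_1+x_2+2u)$ is regular. Regularity is an open condition. If $\Theta$ contains one regular net, then its other nets are regular outside the zero set of a nonzero polynomial. "Almost every" refers to Lebesgue measure on $\Theta$.

### 2.2. Memory and risk

We show in Section 3.1 that the state of a regular net has a unique stationary law $\mu$, and that

$$\lambda=\lim_{t\to\infty}\frac1t\,\mathbb E\log\|\partial x_t/\partial x_0\|$$

exists and does not depend on $x_0$. Put $\lambda^+=\max(\lambda,0)$.

Let $F_\ell(x,u)$ be the output after $\ell$ steps from the state $x$, and put

$$q_\ell(u)=\int F_\ell(x,u)\,\mu(dx).$$

On a longer sequence, $q_\ell$ reads the last $\ell$ inputs. By stationarity, $(q_\ell)$ is a bounded martingale as the window extends into the past. Call its limit $q$. Let $\bar f$ be the output of the net started from $\mu$; its law does not depend on the length. With $H(a)$ the entropy of a $\pm1$ variable of mean $a$, define

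$$I=\mathbb EH(q)-\mathbb EH(\bar f)\in[0,\log2].$$

Fix a loss $\Lambda(a,y)$, either the square loss $(a-y)^2$ or the zero-one loss $\mathbf 1\{\operatorname{sgn}a\ne y\}$. Extend it affinely from $y=\pm1$ to $y\in[-1,1]$. Then

$$\Lambda(a,y)=\Lambda_0(a)+y\Lambda_1(a),\qquad|\Lambda_1|\le2,\qquad0\le\Lambda(a,y)-\Lambda(y,y)\le2|a-y|.\tag{2}$$

The *risk* of a predictor $g$ with values in $[-1,1]$ is $R(g,\theta)=\mathbb E\Lambda(g(u),f_\theta(u))$. Two levels of risk matter:

$$r_0=\mathbb E\Lambda(\bar f,\bar f),\qquad r_1=\mathbb E\Lambda(q,q).$$

The level $r_0$ is the limit of the optimal risk $R(f_\theta,\theta)$. If $g$ is a fixed function of the last $\ell$ inputs, then $R(g,\theta)\to\mathbb E\Lambda(g,q_\ell)$, by (3) below. Since $\Lambda(y,y)$ is concave, $r_1$ is the infimum of these limits over $g$ and $\ell$. It is the best risk attainable with bounded memory.

A *learner* maps $m$ independent labelled sequences of length $k$ to a predictor $\hat g$. An *estimator* maps them to a point $\hat\theta\in\Theta$. Both are measurable and may be randomized. There is no restriction on their running time.

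### 2.3. Statements of main results

**Proposition 1.** *Consider a regular net. If $\lambda<0$, then $r_0=r_1$. If $\lambda>0$, then $I>0$, and $r_0<r_1$ for the square loss. If $\lambda>0$ and $\psi=\operatorname{sgn}$, then $0=r_0<r_1$ for the zero-one loss too.*

We may therefore define

$$\alpha^*(\theta)=w\lambda/I\quad\text{if }\lambda>0,\qquad\alpha^*(\theta)=0\quad\text{otherwise}.$$

In the next two theorems, $\Theta$ is a fixed architecture with $w$ parameters, $k\to\infty$, and the number of examples $m=m(k)$ tends to infinity. The notation $o_P(1)$ stands for a term tending to zero in probability.

**Theorem 1.**

1. *There is a learner with the following property. For every regular $\theta\in\Theta$ we have $R(\hat g,\theta)\le r_1(\theta)+o_P(1)$, and if $\liminf m/k>\alpha^*(\theta)$, then*
$$R(\hat g,\theta)=r_0(\theta)+o_P(1).$$
2. *For every learner and almost every regular $\theta\in\Theta$ with $\limsup m/k<\alpha^*(\theta)$,*
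$$R(\hat g,\theta)\ge r_1(\theta)-o_P(1).$$

As a function of $m/k$, the limiting learning curve is thus a single step. Below the threshold, $0.99\,\alpha^*k$ examples give the same limiting risk as $\log\log k$ examples.

One might expect the learner to acquire the digits of $\theta$ at a steady rate, and to start predicting once it has enough of them. This is not what happens.

**Theorem 2.**

1. *Let $\theta^*\in\Theta$ be regular, with $0<\beta<\lambda(\theta^*)$ and $\liminf m/k>\alpha^*(\theta^*)$. Some estimator satisfies $\Pr(|\hat\theta-\theta|\le e^{-\beta k})\to1$ for all $\theta$ in a neighborhood of $\theta^*$.*
2. *For every estimator and almost every regular $\theta$ with $\limsup m/k<\alpha^*(\theta)$, this probability tends to $0$ for every $\beta>0$.*
3. *If $m=O(k)$, then for every estimator and almost every regular $\theta$, it tends to $0$ for every $\beta>\lambda^+(\theta)$.*

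Part 1 is local because a net may have symmetries, such as a permutation of its hidden units.

Clearly $\lambda<0$ when $\|A\|<1$. The last result shows that the other case also occurs robustly.

**Theorem 3.** *There is an absolute constant $C_0$ such that, for all large $n$, the fully connected architecture with $n$ units and one input contains a nonempty open set of regular nets with $\lambda\ge\frac12\log n-C_0$. On this set, $\alpha^*=\Omega(w\log w)$.*

Section 3 treats the dynamics. Theorems 1 and 2 are proved in Section 4, and Theorem 3 in Section 5.

## 3. Nets driven by a common input

Fix a regular net $\theta^*=(W^*,x_0^*)$. Unless stated otherwise, the weights are $W^*$, and $\lambda,\mu,q_\ell,I$ refer to this net. States lie in a closed cube $X$ whose interior contains $[-1,1]^n$ and $x_0^*$. The positive constants $c,C$ may change from line to line, but they never depend on time or on the sample size. Write $S(z)=\operatorname{diag}\sigma'(z)$.

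### 3.1. Accessibility

**Lemma 1.** *The following functions of $\tau\in\mathbb R$ are linearly independent over $\mathbb R$:*
$$1,\quad\sigma(a+b_j\tau),\quad\sigma'(a+b_j\tau),\quad\tau\sigma'(a+b_j\tau)\qquad(a\in\mathbb R,\ 1\le j\le n).$$

**Proof.** In a nontrivial relation, choose a pair $(a,j)$ that occurs with $|b_j|$ maximal. The point $\tau_0=(i\pi/2-a)/b_j$ is not a pole for any other pair that occurs: the poles for another pair are farther from the real axis or have a different real part. So the terms belonging to $(a,j)$, say $c_1\sigma+(c_2+c_3\tau)\sigma'$, have no pole at $\tau_0$. The double pole of $\sigma'$ forces $c_2+c_3\tau_0=0$. Since $\tau_0$ is not real, $c_2=c_3=0$. Then $c_1=0$, a contradiction. □

Given a direction $(\Delta_0,\dot W)$ in the space of initial states and weights, let $\Delta_t$ and $\zeta_t$ be the derivatives of $x_t$ and $z_t$ in that direction.

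**Lemma 2.** *For every $x_0$ and every $(\Delta_0,\dot W)\ne0$, there is a $t$ such that the map $(u_1,\dots,u_t)\mapsto(x_t,\Delta_t)$ has rank $2n$ almost everywhere. In particular, $(x_t,\Delta_t)$ has a density.*

**Proof.** We may use the coordinates $(z,\zeta)$, since $(x,\Delta)=(\sigma(z),S(z)\zeta)$. They satisfy
$$(z_{t+1},\zeta_{t+1})=G(z_t,\zeta_t)+(Bu_{t+1},\dot Bu_{t+1}),$$
where
$$G(z,\zeta)=\big(A\sigma(z)+d,\ AS(z)\zeta+\dot A\sigma(z)+\dot d\big)$$
is an analytic local diffeomorphism.

We first show that, for large $t$, no coordinate of $\zeta_t$ vanishes identically as a function of the inputs. Suppose that $\zeta_{t+1,i}\equiv0$, with $t\ge1$. Replace $u_t$ by $u_t+\tau\bar u$ and apply Lemma 1. It follows that the $i$th rows of $\dot A,\dot B,\dot d$ vanish, and that $\zeta_{t,j}\equiv0$ whenever $A_{ij}\ne0$. Thus $\zeta_2\not\equiv0$ if $\dot W\ne0$, while $\zeta_1=A\Delta_0\ne0$ if $\dot W=0$. Nonvanishing propagates along every edge of the graph of $A$, so the first regularity condition gives the claim.

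Let $\Phi_t$ map the inputs to $(z_t,\zeta_t)$. Its maximal rank is nondecreasing in $t$, hence equal to some $r$ for all large $t$. Take $t$ large, and an input at which the rank is $r$ and all coordinates of $\zeta_t$ are nonzero. A small neighborhood of this input is mapped onto an $r$-dimensional submanifold $N$.

Put $\dot b=\dot B\bar u$. The constant vector field $V_0=(b,\dot b)$ is tangent to $N$, as one sees by varying $u_t$. The image of the differential of $\Phi_{t+1}$ contains both $V_0$ and $DG(TN)$, and has dimension at most $r$. So $V_1=(DG)^{-1}V_0$ is also tangent to $N$, and so are all iterated Lie brackets of $V_0$ and $V_1$.

Put $a=A^{-1}b$ and $\dot a=A^{-1}(\dot b-\dot Aa)$. The $z_i$ and $\zeta_i$ components of $V_1$ are
$$a_i\cosh^2z_i\qquad\text{and}\qquad\dot a_i\cosh^2z_i+a_i\zeta_i\sinh2z_i.$$
Hence $4V_1$ is a constant field plus $\sum_i(E_i^++E_i^-)$, where
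$$E_i^\pm=e^{\pm2z_i}\big(a_i\,\partial_{z_i}+(\dot a_i\pm2a_i\zeta_i)\,\partial_{\zeta_i}\big).$$
The operator $\operatorname{ad}V_0$ kills constant fields, and $(\operatorname{ad}V_0\mp2b_i)^2E_i^\pm=0$. The numbers $0,\pm2b_1,\dots,\pm2b_n$ are distinct. So each $E_i^\pm$ is obtained by applying a polynomial in $\operatorname{ad}V_0$ to $V_1$, and is tangent to $N$.

In the plane $(z_i,\zeta_i)$, the determinant of $E_i^+$ and $E_i^-$ is $-4a_i^2\zeta_i\ne0$. Therefore $r=2n$. By analyticity, this rank is attained almost everywhere. □

Let $x^\infty=\operatorname{sgn}b$. Let $i^*$ be the index of the smallest $|b_i|$, and let $v^*$ be the corresponding coordinate vector.

**Lemma 3.** *There are a time $T$, an open neighborhood $O$ of $(x^\infty,v^*)$, a ball $\Omega\subset\mathbb R^{2n}$ and $c,\rho_0>0$ with the following property. Let $(x,v)\in O$ and $0<\rho<\rho_0$, and drive the states $x$ and $x'=x+\rho v$ by the same inputs. Then the law of $(x_T,(x'_T-x_T)/\rho)$ is at least $c$ times Lebesgue measure on $\Omega$.*

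**Proof.** This vector is a smooth function of $(u,x,v,\rho)$, including at $\rho=0$, where it equals $(x_T,\Delta_T)$ for the direction $(v,0)$. By Lemma 2, for suitable $T$ it is a submersion in $u$ at some point $(u^0,x^\infty,v^*,0)$. Complete it with coordinates of $u$ to a local diffeomorphism. By the inverse function theorem with parameters, for all nearby $(x,v,\rho)$ the image of a neighborhood of $u^0$ contains a fixed product of balls, and the Jacobian is bounded there. The Gaussian density is bounded below near $u^0$, and the claim follows. □

The input $\tau\bar u$ sends all of $X$ arbitrarily close to $x^\infty$ when $\tau$ is large. Together with Lemma 3, this gives Doeblin's condition. Hence there is a unique stationary law, and

$$\sup_{x_0\in X}\|\operatorname{Law}(x_t)-\mu\|_{TV}\le Ce^{-ct}.\tag{3}$$

Write $M_{j,t}=\partial x_t/\partial x_j$. Each factor $S(z_t)A$ and its inverse have norm at most $e^{C(1+|u_t|)}$. For $x_0\sim\mu$, the subadditive ergodic theorem [13] shows that $t^{-1}\log\|M_{0,t}\|$ converges in $L^1$ to a constant $\lambda$. For other initial states, discard an initial segment and use (3) and uniform integrability. This gives

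$$\sup_{x_0\in X}\mathbb E\,\big|t^{-1}\log\|M_{0,t}\|-\lambda\big|\to0.\tag{4}$$

The first row of $B$ is nonzero. So $z_{t,1}$ has a bounded density, uniformly for weights near $W^*$, and $\mu$ has no atoms. Since $\psi$ is monotone, for every random variable $z'$ and every $\kappa>0$,

$$\mathbb E|\psi(z_{t,1})-\psi(z')|\le C\kappa+2\Pr(|z_{t,1}-z'|>\kappa).\tag{5}$$

### 3.2. Growth of perturbations

Drive two nets $\theta\ne\theta'$ by the same inputs, and put
$$D_t=|x_t-x_t'|+|W-W'|.$$
We take $D_0$ as the norm $|\theta-\theta'|$. For weights near $W^*$ and states in $X$,

$$|\log(D_t/D_{t-1})|\le C(1+|u_t|).\tag{6}$$

The upper bound on the ratio is immediate. For the lower bound, use the invertibility of $A$ and the inequality $\sigma'(z)\ge e^{-2|z|}$.

**Lemma 4.** *For each $\varepsilon>0$ there are $s,\rho,C>0$ such that, for all $W,W'$ near enough to $W^*$, all $x_0,x_0'\in X$ and all $t$:*

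(a) $\mathbb E\min(D_t,\rho)^s\le C\big(e^{(\lambda^++\varepsilon)t}D_0\big)^s$.

(b) *If $\lambda>\varepsilon$, then* $\mathbb ED_t^{-s}\le C\big(e^{(\lambda-\varepsilon)t}D_0\big)^{-s}+C$.

**Proof.** We begin with infinitesimal perturbations. Put $N_t=|\Delta_t|+|\dot W|$, which also satisfies (6). The triple $\omega_t=(x_t,\Delta_t/N_t,\dot W/N_t)$ is a Markov chain on a compact set. Normalize so that $N_0=1$.

By the chain rule,
$$N_t\le C\sum_{j=1}^t(1+|u_j|)\cdot\max_{0\le j\le t}\|M_{j,t}\|.$$
Each factor of $M_{j,t}$ has norm at most $\|A\|$. So restricting $j$ to $J$ evenly spaced values, ending at $t$, lowers the logarithm of the maximum by $O(t/J+1)$. Apply (4) at these values and then let $J$ grow. We obtain

$$\sup_{\omega_0}\mathbb E\log N_t\le\lambda^+t+o(t).\tag{7}$$

Now let $\lambda>0$. Fix $\omega_0$, and let $t_0$ be the time given by Lemma 2. For $t>t_0$ we have $\Delta_t=M_{t_0,t}\Delta_{t_0}+\xi$, where $M_{t_0,t}$ and $\xi$ depend only on $x_{t_0}$ and the later inputs. Given these, the inequality $|\Delta_t|\le\kappa\|M_{t_0,t}\|$ confines $\Delta_{t_0}$ to a slab of width $2\kappa$. The conditional law of $\Delta_{t_0}$ has a density which depends only on $x_{t_0}$. By dominated convergence, the probability of this inequality tends to zero with $\kappa$, uniformly in $t$. By (4) and (6), $\liminf t^{-1}\mathbb E\log N_t\ge\lambda$.

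To make this uniform, fix $0<\lambda_1<\lambda$. By continuity and compactness, there is a bounded measurable function $T(\omega)\ge1$ with $\mathbb E_\omega\log N_{T(\omega)}>\lambda_1T(\omega)$. Define stopping times by $\tau_0=0$ and $\tau_{j+1}=\tau_j+T(\omega_{\tau_j})$. Then $\log N_{\tau_j}-\lambda_1\tau_j$ is a submartingale. Stop it at the first $\tau_j\ge t$. By (6), the overshoot costs a bounded amount in expectation. Since $\lambda_1$ was arbitrary,

$$\inf_{\omega_0}\mathbb E\log N_t\ge\lambda t-o(t).\tag{8}$$

Fix $T$ so that the error terms in (7) and (8) are less than $\varepsilon T/4$. Let $\omega_0=(x_0,(x_0'-x_0)/D_0,(W'-W)/D_0)$. As $D_0\to0$ and $W,W'\to W^*$, the difference $\log(D_T/D_0)-\log N_T$ tends to zero for each input, uniformly in $\omega_0$. It is dominated by (6). So, for $D_0\le\rho$ and weights near $W^*$, the expectation of $\log(D_T/D_0)$ is at most $(\lambda^++\varepsilon/2)T$. If $\lambda>0$, it is at least $(\lambda-\varepsilon/2)T$.

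By (6), this logarithm has uniformly bounded exponential moments. Expanding to second order in a small $s>0$ gives, for $D_0\le\rho$,

$$\mathbb ED_T^s\le e^{s(\lambda^++\varepsilon)T}D_0^s,\qquad\mathbb ED_T^{-s}\le e^{-s(\lambda-\varepsilon)T}D_0^{-s},\tag{9}$$

the second when $\lambda>0$. With $\min(D,\rho)$ in place of $D$, the first inequality holds for every $D_0$. With a constant added on the right, so does the second, by (6). Iterate these inequalities, and use (6) for the last incomplete block. □

**Lemma 5.** *Let $\lambda'>\lambda^+$. If $\theta,\theta'$ are near enough to $\theta^*$ and $|\theta-\theta'|\le e^{-\lambda'k}$, then $\mathbb E|f_\theta-f_{\theta'}|\le Ce^{-ck}$.*

**Proof.** Lemma 4(a), with $\varepsilon<\lambda'-\lambda^+$, and Markov's inequality show that $D_{k-1}$ is exponentially small outside an event of exponentially small probability. Also $|z_k-z_k'|\le C(1+|u_k|)D_{k-1}$. Apply (5). □

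### 3.3. Near orthogonality

We use Harris' theorem in the form of [9]. Suppose that a Markov kernel $P$ and a function $V\ge0$ satisfy $PV\le V/2+C$. Suppose also that, on each sublevel set of $V$, the laws $P(x,\cdot)$ dominate a common nonzero measure. Then $P$ has a unique stationary law $\nu$, and $\|P^t(x,\cdot)-\nu\|_{TV}\le C'(1+V(x))e^{-ct}$.

**Lemma 6.** *Let $\lambda>0$ and $W=W'=W^*$. The chain of unordered pairs $\{x_t,x_t'\}$ of distinct points of $X$ has a stationary law $\nu$. For each $\kappa>0$, it converges to $\nu$ in total variation, uniformly over $|x_0-x_0'|\ge\kappa$.*

**Proof.** Distinct states stay distinct, since each step is injective. By Lemma 4(b), $V=|x-x'|^{-s}$ satisfies the drift condition for all high powers of the kernel. It remains to find a common minorant on each sublevel set, at a time that does not depend on the set.

The difference $z_t-z_t'$ does not depend on $u_t$, and it is nonzero for $t=1$. Suppose that its $j$th coordinate is not identically zero and that $A_{ij}\ne0$. Varying $u_t$ along $\bar u$ and using Lemma 1, we see that $z_{t+1,i}-z'_{t+1,i}\not\equiv0$. So there is a time $t_1$, depending only on $A$, at which all coordinates of $z_{t_1}-z'_{t_1}$ are almost surely nonzero.

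Given an initial pair, fix inputs $u_1,\dots,u_{t_1-1}$ for which this holds, and set $u_{t_1}=\tau\bar u$. As $\tau\to\infty$, both states tend to $x^\infty$. The $j$th coordinate of their difference is of exact order $e^{-2|b_j|\tau}$, so the direction of the difference tends to $\pm v^*$. These statements are uniform over a neighborhood of the initial pair. The distance between the states is positive, continuous in $\tau$, and tends to zero. Hence, for all small $\rho$, every pair in that neighborhood can be steered into the open set
$$O_\rho=\{\{x,x+\rho v\}:(x,v)\in O\}.$$

A sublevel set of $V$ is compact, so one value $\rho<\rho_0$ serves for all of it. The probability of being in $O_\rho$ at time $t_1$ is positive and lower semicontinuous in the initial pair, hence bounded below on the set. Lemma 3 now gives a common minorant at time $t_1+T$, and therefore at all later times. Apply Harris' theorem to a high power of the kernel. By uniqueness, its stationary law is stationary for the kernel itself. □

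Take $x_0,x_0'$ independent with law $\mu$. They are almost surely distinct, and
$$\mathbb E[F_t(x_0,u)F_t(x_0',u)\mid u]=q_t(u)^2.$$
If $\lambda>0$, apply Lemma 6 at time $t-\ell$ and let $t\to\infty$. For every bounded function $\varphi$ of the last $\ell$ inputs, we get

$$\mathbb E[\varphi q^2]=\int\mathbb E[\varphi\,F_\ell(x,u)F_\ell(x',u)]\,\nu(d\{x,x'\}).\tag{10}$$

**Proof of Proposition 1.** With $x_0,x'_0$ as above, put
$$v=\mathbb E\bar f^2-\mathbb Eq^2=\tfrac12\lim_t\mathbb E\big(F_t(x_0,u)-F_t(x_0',u)\big)^2=\lim_t\mathbb E\big(F_t(x_0,u)-q_t\big)^2.$$

Let $\lambda>0$. By Lemma 6, $2v$ is the $\nu$-average of $\mathbb E(F_{t_1}(x,u)-F_{t_1}(x',u))^2$. The two arguments of $\psi$ here differ by an almost surely nonzero amount, and the last input shifts both by the same nondegenerate Gaussian. Since $\psi$ is monotone and nonconstant, $v>0$. Pinsker's inequality gives $I\ge v/2$. For the square loss, $r_1-r_0=v$. For $\psi=\operatorname{sgn}$ and the zero-one loss, $r_0=0$ and $r_1=\mathbb E(1-|q|)/2>0$.

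Let $\lambda<0$. When $W=W'=W^*$, we can use (4) instead of (7) in the proof of (9). This gives $\mathbb ED_T^s\le e^{-c}D_0^s$ for $D_0\le\rho$. By the maximal inequality for the stopped supermartingale, a pair with $D_0^s\le\rho^s/2$ has $D_t\to0$ with probability at least $1/2$. A large input brings any pair this close, with probability bounded below. By Lévy's zero-one law, $D_t\to0$ almost surely. Now (5) gives $v=0$, so $q$ and $\bar f$ have the same law. □

Suppose that $0<\varepsilon<\lambda$. Call $\theta,\theta'$ *far* if $|\theta-\theta'|\ge e^{-(\lambda-\varepsilon)k}$, and put
$$h_\theta=f_\theta-q_\ell.$$
The next lemma is the main link between the dynamics and learning.

**Lemma 7.** *Let $0<\varepsilon<\lambda$ and $\delta>0$. For every large enough $\ell$ there are a neighborhood $U$ of $\theta^*$ and a $k_0$ with the following property. If $k\ge k_0$, $\theta,\theta'\in U$, and $\varphi$ is a function of the last $\ell$ inputs with $|\varphi|\le1$, then*
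$$|\mathbb EH(f_\theta)-\mathbb EH(\bar f)|\le\delta,\qquad|\mathbb E\varphi h_\theta|\le\delta,$$
*and, when $\theta,\theta'$ are far,*
$$|\mathbb E\varphi h_\theta h_{\theta'}|\le\delta.$$

**Proof.** Let $\delta_1$ be a small multiple of $\delta$, and take $\ell$ with $\mathbb E|q^2-q_\ell^2|\le\delta_1$. For $T>\ell$, modify both runs by using $W^*$ during the last $T$ steps. For fixed $T$, (5) shows that this changes the outputs, and hence their images under $H$, arbitrarily little in $L^1$ when $U$ is small. This is uniform in $k\ge T$. So it suffices to treat the modified runs, provided that we choose $T$ before $U$.

By (3), the modified state at time $k-\ell$ is within $\delta_1$ of $\mu$ in total variation when $T$ is large. It is independent of the last $\ell$ inputs. This gives the first two estimates, with errors $O(\delta_1)$.

For a far pair, Lemma 4(b) with $\varepsilon/2$ gives $\mathbb ED_{k-T}^{-s}\le2C$ once $k$ is large in terms of $T$. The constant $C$ does not depend on $T$. So there is a $\kappa>0$, independent of $T$, with $\Pr(D_{k-T}<2\kappa)\le\delta_1$. If $U$ has diameter less than $\kappa$, the states at time $k-T$ are at least $\kappa$ apart outside this event.

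Now take $T$ large enough for Lemma 6 to apply with error $\delta_1$ in $T-\ell$ steps. By (10),
$$\mathbb E\varphi f_\theta f_{\theta'}=\mathbb E\varphi q^2+O(\delta_1)=\mathbb E\varphi q_\ell^2+O(\delta_1).$$
Finally, $h_\theta h_{\theta'}=f_\theta f_{\theta'}-q_\ell^2-q_\ell h_\theta-q_\ell h_{\theta'}$, and the second estimate applies to $\varphi q_\ell$. □

## 4. The learning threshold

Fix affine coordinates on $\Theta$. For $0<\gamma<1$, define three laws for the label given the input:
$$P_\theta=\frac{1+yf_\theta}2,\qquad L_\theta=\frac{1+(1-\gamma)yf_\theta}2,\qquad Q=\frac{1+(1-\gamma)yq_\ell}2.$$
The first is the true law. The other two are at least $\gamma/2$, and $P_\theta\le L_\theta/(1-\gamma)$. We write $\mathbb E_\theta$ when labels are drawn from $P_\theta$. Products $\prod$ run over the $m$ examples.

**Lemma 8.** *Let $0<\varepsilon<\lambda$. Take $\gamma$ small enough, then $\delta$ small enough, and then $\ell$ large, with $U,k_0$ as in Lemma 7. For $k\ge k_0$ and $\theta,\theta'\in U$:*

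(a) *Under $\theta$, with probability at least $1-2e^{-cm}$,*
$$\prod L_\theta/Q\ge e^{m(I-\varepsilon)}\qquad\text{and}\qquad\prod P_\theta/Q\le e^{m(I+\varepsilon)}.$$

(b) *If $\theta,\theta'$ are far, then $\mathbb E_\theta[P_{\theta'}/Q]\le e^\varepsilon$ and $\mathbb E_\theta[L_{\theta'}/Q]\le e^\varepsilon$.*

**Proof.** Put $\bar P=(1+yq_\ell)/2$, so that $P_\theta=\bar P+yh_\theta/2$ and $\bar P\le Q/(1-\gamma)$. The relative entropies of $\bar P$ from $Q$ and of $P_\theta$ from $L_\theta$ lie between $0$ and $-\log(1-\gamma)$. By Lemma 7,
$$\mathbb E_\theta\log(L_\theta/Q)=\mathbb EH(q_\ell)-\mathbb EH(\bar f)+O(\gamma+\delta/\gamma).$$
We can make this lie within $\varepsilon/4$ of $I$, with $-\log(1-\gamma)\le\varepsilon/4$. Hoeffding's inequality gives (a).

For (b), expand the products and use Lemma 7:
$$\mathbb E_\theta[P_{\theta'}/Q]=\mathbb E\sum_y\bar P^2/Q+O(\delta/\gamma)\le(1-\gamma)^{-1}+O(\delta/\gamma).$$
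Since $L_{\theta'}=Q+(1-\gamma)yh_{\theta'}/2$, we also have $\mathbb E_\theta[L_{\theta'}/Q]=1+O(\delta/\gamma)$. □

### 4.1. Upper bounds

A *local learner* is specified by a cube $U\subset\Theta$ and positive numbers $\alpha,\lambda',\gamma$, all rational. It fixes a maximal $e^{-\lambda'k}$-separated subset of $U$, which we call the grid. It reads $m=\lceil\alpha k\rceil$ examples and returns a grid point $\hat\theta$ that maximizes $\prod L_{\hat\theta}$.

**Lemma 9.** *Let $\alpha>\alpha^*(\theta^*)$ be rational and $0<\eta<1$. For every small enough $\varepsilon>0$ there is a local learner, with this $\alpha$ and with $\theta^*$ interior to $U$, such that for every $\theta\in U$, with probability tending to one,*
$$\mathbb E_u(f_{\hat\theta}-f_\theta)^2\le\eta.$$
*If $\lambda>0$, then also $|\hat\theta-\theta|<e^{-(\lambda-\varepsilon)k}$ with probability tending to one.*

**Proof.** Require $2w\varepsilon<\alpha\eta/16$. If $\lambda>0$, require also $\varepsilon<\lambda$ and $w(\lambda+\varepsilon)<\alpha(I-2\varepsilon)$. Take $\lambda^+<\lambda'<\lambda^++\varepsilon$. Take $\gamma$ small, and then $U$ small enough for Lemma 5 and, if $\lambda>0$, for Lemma 8. The grid has at most $Ce^{w\lambda'k}$ points.

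Let $\theta^\circ$ be a grid point nearest to $\theta$. We have $|\log(L_{\theta^\circ}/L_\theta)|\le|f_{\theta^\circ}-f_\theta|/\gamma$. By Lemma 5, with probability tending to one,

$$\prod L_{\hat\theta}\ge\prod L_{\theta^\circ}\ge\tfrac12\prod L_\theta.\tag{11}$$

Suppose that $\lambda>0$ and that $\theta'$ is far from $\theta$. By Lemma 8(b) and Markov's inequality,
$$\Pr\Big(\prod L_{\theta'}/Q\ge\tfrac12e^{m(I-\varepsilon)}\Big)\le2e^{-m(I-2\varepsilon)}.$$
The sum of these bounds over the grid tends to zero. By (11) and Lemma 8(a), the probability that $\hat\theta$ is far from $\theta$ tends to zero.

At most $Ce^{2w\varepsilon k}$ grid points remain. When $\lambda\le0$, this bound holds for the whole grid. Let $\theta'$ be one of these points, with $\mathbb E(f_{\theta'}-f_\theta)^2>\eta$. Two laws at total variation distance $t$ have Hellinger affinity at most $1-t^2/2$. So, for small $\gamma$,
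$$\mathbb E_\theta\sqrt{L_{\theta'}/L_\theta}\le\frac{\mathbb E\sum_y\sqrt{L_\theta L_{\theta'}}}{1-\gamma}\le\frac{1-(1-\gamma)^2\eta/8}{1-\gamma}\le e^{-\eta/16}.$$
Hence $\prod L_{\theta'}\ge\frac12\prod L_\theta$ has probability at most $\sqrt2\,e^{-\eta m/16}$. A union bound completes the proof. □

**Proof of Theorem 2** (*Part 1*). Apply Lemma 9 with $\alpha^*(\theta^*)<\alpha<\liminf m/k$ and $\varepsilon<\lambda-\beta$. □

**Proof of Theorem 1** (*Part 1*). Make a countable list of learners of two kinds. The first kind are the local learners, which output $f_{\hat\theta}$. The second kind ignore the data: for each $\ell$, include a countable $L^1$-dense set of predictors that read the last $\ell$ inputs. A member of the list outputs $0$ when it is given too few examples or inputs.

Set aside $j=\lfloor\sqrt m\rfloor$ examples. Run the first $j$ learners on the remaining ones, and select the predictor with the least loss on those set aside. By Hoeffding's inequality and a union bound, its risk exceeds that of any fixed member of the list by at most $o_P(1)$.

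By (2), members of the second kind have limiting risks arbitrarily close to $r_1(\theta)$. If $\liminf m/k>\alpha^*(\theta)$, apply Lemma 9 at $\theta^*=\theta$. For each $\eta$, it gives a member of the first kind with risk at most $r_0(\theta)+2\sqrt\eta+o_P(1)$. Finally, no predictor has risk below $R(f_\theta,\theta)$, which tends to $r_0(\theta)$. □

### 4.2. Lower bounds

All three lower bounds use the same reduction. Suppose that events $G_{\theta,k}$ satisfy

$$\int_U\Pr\nolimits_\theta(G_{\theta,k})\,d\theta\le Ce^{-ck}\tag{12}$$

on a cube $U$ around $\theta^*$. Summing over $k$ shows that $\Pr_\theta(G_{\theta,k})\to0$ for almost every $\theta\in U$. If each point of a set has such a cube, then countably many of the cubes cover the set. The tolerances $\eta$ and $\beta$ below may be restricted to rational values. So it suffices to prove (12) for each fixed $\theta^*$ and tolerance.

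For the first two proofs, let $\limsup m/k<\alpha<\alpha^*(\theta^*)$. We may assume that $m=\lceil\alpha k\rceil$, since additional examples can be ignored. Let $\mathbb E_Q$ refer to samples labelled according to $Q$. Put
$$Z_\theta=\prod P_\theta/Q,\qquad\tilde Z_\theta=Z_\theta\,\mathbf 1\{Z_\theta\le e^{m(I+\varepsilon)}\}.$$
By Lemma 8(a), every event $G$ satisfies

$$\Pr\nolimits_\theta(G)\le2e^{-cm}+\mathbb E_Q[\tilde Z_\theta\mathbf 1_G].\tag{13}$$

**Proof of Theorem 1** (*Part 2*). Fix $0<\eta<1$. Choose $\varepsilon$ with $\alpha(I+\varepsilon)<w(\lambda-\varepsilon)$. Apply Lemmas 7 and 8 with $\delta\le\eta^2/8$, on a cube $U$ of regular nets. For any predictor $g$, let
$$B_g=\{\theta\in U:|\mathbb E\Lambda_1(g)h_\theta|>\eta\}.$$
If $\theta_1,\dots,\theta_N\in B_g$ are pairwise far, then, with suitable signs,
$$N^2\eta^2\le4\,\mathbb E\Big(\sum_j\pm h_{\theta_j}\Big)^2\le16N+4N^2\delta.$$
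Thus $N\le32/\eta^2$. It follows that $B_g$ has volume at most $Ce^{-w(\lambda-\varepsilon)k}$, whatever $g$ is. Under $Q$, the law of $\hat g$ does not depend on $\theta$. So (13) gives
$$\int_U\Pr\nolimits_\theta(\theta\in B_{\hat g})\,d\theta\le Ce^{-cm}+Ce^{m(I+\varepsilon)-w(\lambda-\varepsilon)k},$$
which is exponentially small.

If $\theta\notin B_g$, then by (2),
$$R(g,\theta)=\mathbb E\Lambda(g,q_\ell)+\mathbb E\Lambda_1(g)h_\theta\ge\mathbb E\Lambda(q_\ell,q_\ell)-\eta.$$
On the other hand, $q_\ell$ is a predictor of bounded memory. By Lemma 7,
$$r_1(\theta)\le\lim_kR(q_\ell,\theta)\le\mathbb E\Lambda(q_\ell,q_\ell)+2\delta.$$
This proves (12) for the event $R(\hat g,\theta)<r_1(\theta)-2\eta$. □

**Proof of Theorem 2** (*Part 2*). Decreasing $\beta$ only enlarges the event. So we may assume that $\alpha I<w(\lambda-\beta)$, and choose $\varepsilon$ with
$$\alpha(I+\varepsilon)<w(\lambda-\varepsilon-\beta),\qquad\alpha\varepsilon<w\beta.$$
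Divide $U$ into congruent cubes $J$ whose sides are of order $e^{-\beta k}$. Let $\tilde Z_J$ be the average of $\tilde Z_\theta$ over $J$.

For a far pair, Lemma 8(b) gives $\mathbb E_Q\tilde Z_\theta\tilde Z_{\theta'}\le e^{\varepsilon m}$. For any pair, the truncation gives the bound $e^{m(I+\varepsilon)}$. The pairs that are not far make up a fraction at most $Ce^{-w(\lambda-\varepsilon-\beta)k}$ of $J\times J$. Therefore $\mathbb E_Q\tilde Z_J^2\le2e^{\varepsilon m}$ for large $k$.

Let $G_J$ be the event that $\hat\theta$ is within $e^{-\beta k}$ of $J$. Only boundedly many of these events can occur together. So the average of $\Pr_Q(G_J)$ over $J$ is at most $Ce^{-w\beta k}$. By (13) and the Cauchy–Schwarz inequality,
$$\int_U\Pr\nolimits_\theta(|\hat\theta-\theta|\le e^{-\beta k})\,d\theta\le Ce^{-cm}+Ce^{(\varepsilon m-w\beta k)/2}.$$
This is (12). □

**Proof of Theorem 2** (*Part 3*). Take $\lambda^+<\lambda'<\beta$. Divide a small cube $U$ into congruent cubes of diameter between $\frac12e^{-\lambda'k}$ and $e^{-\lambda'k}$. By Lemma 5, replacing $\theta$ by the center of its cube changes the law of the sample by at most $Cme^{-ck}$ in total variation. After this replacement, the sample is independent of the position of $\theta$ in its cube. The average probability of success is then at most $Ce^{-w(\beta-\lambda')k}$. Since $m=O(k)$, (12) follows. □

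## 5. Chaotic nets with one input

**Proof of Theorem 3.** We perturb a net of rank one. Put
$$K=\sqrt n,\qquad a_i=3(i-n/2),\qquad v_i=(-1)^iK,\qquad\phi(s)=\sum_{i=1}^nv_i\,\sigma(s-a_i).$$
The numbers $\sigma(s-a_i)$ decrease with $i$, so $|\phi|\le2K$. We claim that, with an absolute constant $C_1$,

$$\mathbb E\log|\phi'(s+Ku)|\ge\log K-C_1\qquad(|s|\le3K).\tag{14}$$

Let $\chi=\phi'/K$. This function is bounded by an absolute constant on the strip $|\operatorname{Im}s|\le1$, and $|\chi(a_i)|\ge1/2$. So its translates by the $a_i$, over all $n$ and $i$, form a normal family with no identically zero limit. Factoring out their boundedly many zeros near the interval, we get
$$\int_{a_i-3/2}^{a_i+3/2}\big|\log|\chi|\big|\le C$$
with $C$ absolute. At distance $t$ outside $[a_1,a_n]$, the nearest term dominates and $|\chi|\ge e^{-2t}/2$. The suprema of the density of $s+Ku$ over these intervals have a bounded sum, and the expected distance from $s+Ku$ to $[a_1,a_n]$ is bounded. This proves (14).

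Now fix $n$ and let $\delta\to0$; constants may depend on $n$. Let $\mathbf 1$ be the all-ones vector. Consider the regular nets whose weights are within $\delta^3$ of
$$(\mathbf 1v^T+\delta\,\mathrm{Id},\ K\mathbf 1,\ -a).$$
They form a nonempty open set, on which $\|A^{-1}\|\le C\delta^{-2}$.

Take a state $x\in[-1,1]^n$ and a unit vector $\zeta$, and put $s=v\cdot x$. One step sends $\zeta$ to
$$\zeta^+=AS(z)\zeta=\xi\mathbf 1+O(\delta(1+|u|)),\qquad\xi=\sum_iv_i\zeta_i\,\sigma'(s+Ku-a_i).$$
In terms of the log-normal variable $\tau=e^{2(s+Ku)}$,
$$\xi=\frac{\tau\,p_\zeta(\tau)}{\prod_i(1+e^{-2a_i}\tau)^2},$$
where $p_\zeta$ is a polynomial of degree at most $2n-2$. The map $\zeta\mapsto p_\zeta$ is linear, and it is injective because the summands have distinct poles. So the norm of $p_\zeta$ is bounded below. Restrict $\tau$ to $[\kappa^{c'},\kappa^{-c'}]$, with $c'$ small, and apply Remez's inequality. This gives $\Pr(|\xi|\le\kappa)\le C\kappa^c$, uniformly in $x$ and $\zeta$. In particular,
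$$\Gamma(s,\zeta)=\mathbb E\log(\sqrt n\,|\xi|)$$
is bounded and continuous on the compact range of $(s,\zeta)$.

Outside an event of probability $O(\delta^c)$, we have $|\xi|\ge\delta^{1/2}$ and $|u|\le\delta^{-1/4}$. In that case $\zeta^+=\xi(\mathbf 1+o(1))$ and $|v\cdot x^+|\le3K$. In every case, $\log|\zeta^+|\ge2\log\delta-C(1+|u|)$. By the Cauchy–Schwarz inequality,
$$\mathbb E\log|\zeta^+|\ge\Gamma(s,\zeta)-o(1).$$

At each step after the first, with probability $1-o(1)$ we have $|s|\le3K$, and the normalized tangent vector is within $o(1)$ of $\pm\mathbf 1/\sqrt n$. At these two vectors, $\Gamma$ is the left side of (14). Summing over time gives $\lambda\ge\log K-C_1-o(1)$. The last assertion follows from $I\le\log2$ and $w=n^2+3n$. □

## 6. Final remarks

Several questions remain.

(1) Our theorems concern Gaussian inputs and a fixed regular net. They do not close the gap in [14] for the worst-case VC dimension with unrestricted weights. Is that dimension also linear in $k$?

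(2) The proofs give no useful bound on how large $k$ must be in terms of the net. How wide is the transition window at finite $k$?

(3) Stacked recurrent layers are not regular, because their graph is not strongly connected. Different layers may then have different exponents. Is the learning curve a staircase?

(4) The learner of Theorem 1 searches exponentially many nets. Can the risk $r_0$ be reached in time polynomial in $k$ when $\lambda>0$?
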